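\documentclass[conference]{IEEEtran}

\usepackage{amsthm,mathtools,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calx}{\mathcal{X}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\htheta}{\hat{\boldsymbol{\theta}}}
\newcommand{\mg}{\boldsymbol{G}}
\newcommand{\dkl}{D_{\mathit{KL}}}

\title{A Short Proof of the Full Convergence of the Iterative Bayesian Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative Bayesian update (IBU) estimates the distribution of sensitive data from the noisy reports of local privacy mechanisms. The main theorem of ElSalamouny and Palamidessi states that the likelihood of its estimates increases to the global maximum, even if the maximizers lie on the border of the simplex and the users apply different mechanisms. We give a self-contained proof based on a single inequality, which is obtained by computing one expectation. Applied to the previous estimate, the inequality gives monotonicity. Summed over time, it gives optimality, with an explicit rate. The simplest earlier proof we know needs, in addition, the Karush--Kuhn--Tucker conditions and a separate monotonicity lemma. We also give a direct proof of the companion theorem on general Expectation-Maximization algorithms.
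\end{abstract}

\section{Introduction}

In the local model of privacy, a data collector only sees reports to which the users have already added noise. To learn the distribution of the original data, the collector can guess a prior, compute the posterior of every user's input, take the average of these posteriors as the new prior, and repeat. This procedure is the \emph{iterative Bayesian update} (IBU) of Agrawal and Aggarwal~\cite{AA}, an instance of the Expectation-Maximization (EM) method~\cite{DLR}.

ElSalamouny and Palamidessi~\cite{EP} observed that the original analysis of the IBU assumes a limit in the interior of the probability simplex, which real data often fail to provide. Their main result \cite[Theorem~5]{EP} removes this assumption: from any fully supported initial distribution, the log-likelihood converges monotonically to that of a maximum likelihood estimator (MLE). The mechanisms are arbitrary and may change from one report to the next. They derive this result from a theorem on general EM algorithms \cite[Theorem~1]{EP}, which in turn rests on the global convergence theorem of Zangwill~\cite{Zangwill}.

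The same iteration has a long history in portfolio selection and tomography, where its convergence was proved by Cover~\cite{Cover}, by Csisz\'ar and Tusn\'ady~\cite{CT}, and by Vardi, Shepp and Kaufman~\cite{VSK}. Shorter treatments are due to Iusem~\cite{Iusem}, Byrne and Lee~\cite{BL}, and Zhao~\cite{Zhao}. Zhao's proof is the simplest we know, and it has three lemmas. The first uses the Karush--Kuhn--Tucker (KKT) conditions to show that an MLE is a fixed point of the update. The second, due to Cover, shows that the likelihood never decreases. The third bounds the likelihood gap to an MLE by a term of a telescoping sum. Byrne and Lee obtain a telescoping bound for the gap to \emph{any} point, by combining two Pythagorean identities for the Kullback--Leibler divergence with a data-processing inequality. They too establish monotonicity separately.

In this paper we show that one lemma is enough. The lemma is a slightly weakened form of the bound of Byrne and Lee \cite[(11.6)]{BL}, whose idea goes back to~\cite{CT}. We make two observations about it. First, it follows from $\log y\le y-1$ and one cancellation, with no optimality conditions and no identities between divergences. Second, it already contains monotonicity, because the point of comparison can be the previous estimate. To our knowledge the resulting proof is new. The conclusions are not: the rate we obtain is the one in \cite[Corollary~1]{Zhao}, and the convergence of the estimates themselves is in~\cite{CT}.

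\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~5]{EP} at full strength from one elementary lemma. The proof uses no derivatives and no theory of EM algorithms.
\item We obtain from the same lemma an explicit rate, and the convergence of the estimates to a single MLE.
\item We point out that a continuity hypothesis used in~\cite{EP} fails on the border of the simplex. Our proof does not need it.
\item For completeness, we also prove the general EM result \cite[Theorem~1]{EP} without Zangwill's theorem, making explicit the differentiability that its original proof uses.
\end{itemize}

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:revisit} examines two hypotheses of the argument in~\cite{EP}. Section~\ref{sec:ibu} states the lemma and the main theorem, and compares our proof with the earlier ones. Section~\ref{sec:em} deals with general EM algorithms. Section~\ref{sec:related} discusses further related work, and Section~\ref{sec:conclusion} concludes.

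Complete proofs are in the appendix. To check the main theorem, the reader needs only Sections~\ref{sec:lpm} and~\ref{sec:update} and Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Local privacy model and maximum-likelihood estimators}\label{sec:lpm}
We work in the model of~\cite{EP}. There are $n$ independent inputs, drawn from an unknown distribution on a finite set $\calx$. Each input is obfuscated by any number of known mechanisms. Let $g_{xi}$ be the probability of the reports observed for the $i$th input, given that its value is $x$. All we use about the matrix $\mg=[g_{xi}]$ is that it is nonnegative and has no zero column. (A zero column would make the observations impossible.)

For a distribution $\vtheta$ on $\calx$, the probability of the $i$th output and the \emph{log-likelihood} are
\[
p_i(\vtheta)=\sum_{x\in\calx}\theta_x\,g_{xi},
\qquad
L(\vtheta)=\sum_{i=1}^n\log p_i(\vtheta),
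\]
where logarithms are natural. Let $\calc$ be the set of distributions with $L(\vtheta)>-\infty$. An MLE is a global maximizer of $L$. One exists, because $e^L=\prod_i p_i$ is continuous on the compact simplex. It belongs to $\calc$, but it need not be unique or fully supported.

\subsection{Iterative Bayesian update}\label{sec:update}
For $\vtheta\in\calc$ define the multipliers $r_x(\vtheta)$ and the update $\vtheta^+$ by
\begin{equation}\label{eq:update}
r_x(\vtheta)=\frac1n\sum_{i=1}^n\frac{g_{xi}}{p_i(\vtheta)},
\qquad
\theta^+_x=\theta_x\,r_x(\vtheta).
\end{equation}
The IBU \cite[Algorithm~1]{EP} starts from a distribution $\vtheta^0$ with $\theta^0_x>0$ for all $x$, and sets $\vtheta^{t+1}=(\vtheta^t)^+$. We consider the whole infinite sequence, disregarding the stopping test.

Let $\calx_+$ be the set of those $x$ whose row in $\mg$ is nonzero. Then $r_x(\vtheta)>0$ exactly when $x\in\calx_+$. The entries of $\vtheta^+$ add up to $\frac1n\sum_i p_i(\vtheta)/p_i(\vtheta)=1$, so $\vtheta^+$ is a distribution concentrated on $\calx_+$. By induction every $\vtheta^t$ is positive on $\calx_+$, and hence lies in $\calc$. Zero rows contribute nothing to $p_i$, and \emph{from now on all sums over $x$ range over $\calx_+$}.

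\subsection{General EM algorithms}\label{sec:emprelim}
The following notions are used only in Sections~\ref{sec:revisit} and~\ref{sec:em}. Here $\calc\subset\reals^m$ is an arbitrary parameter space. Let $u_s(\vtheta)$ be the joint probability, under $\vtheta$, of the observed data and of the value $s$ of the hidden data. Set
\begin{align*}
L(\vtheta)&=\log\sum_s u_s(\vtheta),\\
Q(\vphi|\vtheta)&=e^{-L(\vtheta)}\sum_s u_s(\vtheta)\log u_s(\vphi),
\end{align*}
omitting from $Q$ the terms with $u_s(\vtheta)=0$. In an \emph{EM sequence}, each $\vtheta^{t+1}$ maximizes $Q(\cdot|\vtheta^t)$ over $\calc$. Jensen's inequality for the ratios $u_s(\vphi)/u_s(\vtheta)$, with weights $e^{-L(\vtheta)}u_s(\vtheta)$, gives the usual ascent property~\cite{DLR}:
\begin{equation}\label{eq:ascent}
Q(\vphi|\vtheta)-Q(\vtheta|\vtheta)\le L(\vphi)-L(\vtheta).
\end{equation}

A \emph{curve} is a differentiable map $\valpha:I\to\calc$, where $I$ is a real interval with more than one point. Derivatives at an endpoint of $I$ are one-sided.

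\begin{definition}[Extended solution set~\cite{EP}]
A point $\vtheta\in\calc$ belongs to $\Gamma$ if, whenever $\valpha$ is a curve and $\valpha(\tau')=\vtheta$, the function $L\circ\valpha$ has derivative zero or a local maximum at $\tau'$.
\end{definition}

\section{Revisiting the argument via EM algorithms}\label{sec:revisit}

\subsection{The function $Q$ may not be continuous}\label{sec:discont}
In~\cite{EP} the convergence of the IBU is deduced from a theorem that requires $Q$ to be continuous. This requirement fails on the border of the simplex. Take the example of \cite[Section~III-C]{EP}: a mechanism on $\{1,2,3\}$ reports its input with probability $1/2$ and each other value with probability $1/4$, and the reports are $1,2,2,3$. The distribution $\vphi=(1,0,0)$ has likelihood $1/128$, so it lies in $\calc$. With the inputs as hidden data, $Q(\vphi|\vphi)$ is finite, whereas $Q(\vphi|\vtheta)=-\infty$ for every fully supported $\vtheta$.

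This has a concrete consequence. The point $\vphi$ is fixed by~\eqref{eq:update}, yet it is not an MLE, since $(0,1,0)$ has likelihood $1/64$. A proof of convergence must therefore use more about $\vtheta^0$ than $L(\vtheta^0)>-\infty$, which is all that the derivation in~\cite{EP} uses. The statement of \cite[Theorem~5]{EP} is correct, as it assumes full support. In our proof this assumption is what bounds the telescoping sum.

\subsection{Differentiability cannot be omitted}\label{sec:diff}
The proof of \cite[Theorem~1]{EP} differentiates $L$ and the posteriors $e^{-L}u_s$ along curves, and exchanges these derivatives with sums over $s$. We record this implicit assumption as follows.

\begin{definition}[Differentiable model]
A model is \emph{differentiable} if, along every curve, each $u_s$ is differentiable and the sums defining $L$ and $Q(\cdot|\vtheta)$ can be differentiated term by term.
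\end{definition}

Some assumption of this kind is necessary. Let $\calc=[0,1/8]$, and take two hidden values with $u_\pm(\theta)=e^{\theta-1}(\frac12\pm\sqrt\theta)$. Then $L$ and $Q$ are continuous, and
\[
L(\theta)=\theta-1,\qquad
Q(\theta|0)=\theta-1+\tfrac12\log\left(\tfrac14-\theta\right).
\]
The second function is decreasing, so $0,0,\dots$ is an EM sequence. The first has slope $1$, so $0\notin\Gamma$.

\section{Full convergence of the IBU}\label{sec:ibu}

\subsection{Comparing two distributions}
We return to the model of Section~\ref{sec:lpm}. The next lemma says that if $\vphi$ explains the reports better than $\vtheta$ does, then the multipliers at $\vtheta$ are large on average. The average is taken with respect to the \emph{update} of $\vphi$.

\begin{restatable}[Comparison]{lemma}{comparison}\label{lem:comparison}
For all $\vtheta,\vphi\in\calc$,
\[
L(\vphi)-L(\vtheta)\;\le\; n\sum_x\phi^+_x\log r_x(\vtheta).
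\]
\end{restatable}

The reason is the following. Choose an index $i$ uniformly, and then draw $x$ from the posterior of the $i$th input under the prior $\vphi$, so that $x$ has distribution $\vphi^+$. The ratio $p_i(\vphi)/\bigl(p_i(\vtheta)\,r_x(\vtheta)\bigr)$ has mean at most $1$, by direct cancellation. Hence its logarithm has mean at most $0$, which is the lemma.

\subsection{Convergence to an MLE}
We can now state the main result, which is \cite[Theorem~5]{EP} together with a rate.

\begin{restatable}[Convergence to MLEs]{theorem}{mainthm}\label{thm:main}
Let $(\vtheta^t)$ be generated by the IBU, and let $\mu=\min_{x\in\calx}\theta^0_x>0$. Then $L(\vtheta^t)$ is nondecreasing and converges to $L(\htheta)$, where $\htheta$ is any MLE. Moreover, for every $T\ge0$,
\[
L(\htheta)-L(\vtheta^T)\le\frac{n\log(1/\mu)}{T+1}.
\]
\end{restatable}

Both parts come from Lemma~\ref{lem:comparison} with $\vtheta=\vtheta^t$, for which $r_x(\vtheta)=\theta^{t+1}_x/\theta^t_x$. If $\vphi$ is the previous estimate, the weights $\phi^+_x$ are the denominators $\theta^t_x$, and the right side is at most $0$. If $\vphi$ is held fixed, the right side telescopes over $t$.

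The theorem concerns the values of the likelihood. A third choice of $\vphi$, namely a limit point, shows that the estimates also converge, even when there are infinitely many MLEs.

\begin{restatable}{corollary}{iterates}\label{cor:iterates}
Every sequence generated by the IBU converges to an MLE.
\end{restatable}

\subsection{Comparison with the earlier proofs}
Table~\ref{tab:compare} lists what each proof has to establish in order to reach monotone convergence to the maximum.

\begin{table}[t]
\caption{Ingredients of the convergence proofs}\label{tab:compare}
\centering
\begin{tabular}{l p{0.34\textwidth}}
\toprule
\cite{EP} & E-step and M-step formulas; EM ascent property; Zangwill's theorem; derivatives along curves; compactness and concavity lemmas; identification of $\Gamma$.\\[0.8ex]
\cite{BL} & Two Pythagorean identities; data-processing inequality; separate deduction of monotonicity; telescoping.\\[0.8ex]
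\cite{Zhao} & KKT conditions; Cover's monotonicity lemma; bound on the gap to an MLE; telescoping.\\[0.8ex]
This paper & Lemma~\ref{lem:comparison}, used twice; telescoping.\\
\bottomrule
\end{tabular}
\end{table}

Zhao's gap bound \cite[Lemma~3]{Zhao} is the case of Lemma~\ref{lem:comparison} in which $\vphi$ is an MLE, with the weights written as $\phi_x$. The KKT conditions are needed there only to know that $\vphi^+=\vphi$. But the sum telescopes for any fixed weights, so we can keep $\vphi^+$ and drop the KKT conditions. Then $\vphi$ no longer has to be optimal, so we can take $\vphi=\vtheta^{t-1}$ and drop Cover's lemma too. The work of these two lemmas has not been moved elsewhere: Lemma~\ref{lem:comparison} takes one use of the concavity of the logarithm, as Zhao's gap bound alone does.

In our notation, and up to a normalization of $\mg$, the bound of Byrne and Lee is Lemma~\ref{lem:comparison} with the nonnegative term $n\,\dkl(\vphi^+\|\vphi)$ added on the left. Convergence does not need that term. One expectation replaces their two identities and the data-processing inequality.

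\section{Full convergence of EM algorithms}\label{sec:em}
Theorem~\ref{thm:main} does not depend on the general result \cite[Theorem~1]{EP}, but that result has a short proof too. We state it with the assumption of Section~\ref{sec:diff} made explicit. As in Wu~\cite{Wu}, continuity of $Q$ means joint continuity.

\begin{restatable}[EM full convergence]{theorem}{emthm}\label{thm:em}
Consider a differentiable model in which $L$ and $Q$ are real-valued and continuous. Let $(\vtheta^t)$ be an EM sequence that stays in a compact subset of $\calc$. Then the sequence has a limit point, every limit point $\htheta$ lies in $\Gamma$, and $L(\vtheta^t)$ converges monotonically to $L(\htheta)$.
\end{restatable}

Instead of applying Zangwill's theorem, we pass to the limit in the M-step, and find that $\htheta$ maximizes $Q(\cdot|\htheta)$. This is a standard argument for methods that optimize a surrogate function; see Razaviyayn, Hong and Luo~\cite{RHL}. We only note that it also yields membership in $\Gamma$.

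\section{Related work}\label{sec:related}
Beyond the proofs compared above, we owe two ideas to earlier work. Telescoping a fixed weighted sum of the quantities $\log\theta^t_x$ goes back at least to Arimoto's analysis of channel capacity~\cite{Arimoto}. Using one inequality with a free comparison point, first for monotonicity and then for a rate, is familiar from the proximal gradient method \cite[Chapter~10]{Beck}.

The monotonicity of the update has also been studied on its own, under the name of Jeffrey's rule. Jacobs~\cite{Jacobs} proved it by linear algebra, and Pinz\'on and Palamidessi~\cite{PP} gave a more concise proof through the EM decomposition.

Lin, Cheng and Li~\cite{LCL} proved an $O(1/T)$ rate for the averaged estimates in a quantum version of the problem, and remarked that the classical rate follows from a lemma of~\cite{Iusem}. Zhao~\cite{ZhaoCones} extended the method to symmetric cones. Recent papers treat the update and its variants as mirror-descent or Bregman proximal methods~\cite{CMPS,CL,MBM}, in order to cover constraints, other objectives, or regularization.

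\section{Conclusion}\label{sec:conclusion}
We have derived the monotonicity of the IBU, its convergence to the maximum likelihood, a rate, and the convergence of its estimates from one inequality. The inequality holds for any two distributions of finite log-likelihood. For this reason, maximizers on the border, multiple maximizers, and mechanisms that vary between users need no separate treatment.

\appendix

\subsection{Proof of the main theorem}\label{app:main}

\comparison*
\begin{proof}
For $x\in\calx_+$ and $1\le i\le n$ put
\[
w_{xi}=\frac{\phi_x\,g_{xi}}{n\,p_i(\vphi)}\ge0,
\qquad
y_{xi}=\frac{p_i(\vphi)}{p_i(\vtheta)\,r_x(\vtheta)}>0.
\]
Then $\sum_x w_{xi}=1/n$ and $\sum_i w_{xi}=\phi^+_x$. By the definition of $r_x(\vtheta)$,
\[
\sum_{x,i}w_{xi}\,y_{xi}
=\sum_x\frac{\phi_x}{r_x(\vtheta)}\cdot\frac1n\sum_i\frac{g_{xi}}{p_i(\vtheta)}
=\sum_x\phi_x\le1.
\]
Since $\log y\le y-1$, it follows that
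\begin{multline*}
\frac{L(\vphi)-L(\vtheta)}{n}-\sum_x\phi^+_x\log r_x(\vtheta)\\
=\sum_{x,i}w_{xi}\log y_{xi}\le\sum_{x,i}w_{xi}\,y_{xi}-1\le0,
\end{multline*}
as required.
\end{proof}

\mainthm*
\begin{proof}
By Lemma~\ref{lem:comparison} and~\eqref{eq:update}, for all $\vphi\in\calc$ and $t\ge0$,
\begin{equation}\label{eq:step}
L(\vphi)-L(\vtheta^t)\le n\sum_x\phi^+_x\log\frac{\theta^{t+1}_x}{\theta^t_x}.
\end{equation}
First let $t\ge1$ and $\vphi=\vtheta^{t-1}$, so that $\vphi^+=\vtheta^t$. By $\log y\le y-1$, the right side is at most $n\sum_x(\theta^{t+1}_x-\theta^t_x)=0$. Thus $L(\vtheta^t)$ is nondecreasing.

Now fix $\vphi$ and add up~\eqref{eq:step} for $t=0,\dots,T$. Each left side is at least $L(\vphi)-L(\vtheta^T)$, and the right sides telescope. As $\theta^{T+1}_x\le1$ and $\theta^0_x\ge\mu$, we get
\begin{align*}
(T+1)\bigl(L(\vphi)-L(\vtheta^T)\bigr)
&\le n\sum_x\phi^+_x\log\frac{\theta^{T+1}_x}{\theta^0_x}\\
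&\le n\log(1/\mu).
\end{align*}
Taking $\vphi=\htheta$ gives the bound, and hence the convergence.
\end{proof}

\subsection{Proofs of the additional results}

\iterates*
\begin{proof}
Choose a convergent subsequence $\vtheta^{t_k}\to\vphi$ in the simplex. By Theorem~\ref{thm:main} and the continuity of $e^L$, the limit $\vphi$ is an MLE, so $\vphi\in\calc$. The update is continuous on $\calc$, so $\vtheta^{t_k+1}\to\vphi^+$. Put
\[
d_t=\sum_{x:\,\phi^+_x>0}\phi^+_x\log\frac{\phi^+_x}{\theta^t_x}.
\]
By~\eqref{eq:step}, $n(d_t-d_{t+1})\ge L(\vphi)-L(\vtheta^t)\ge0$. Since $d_{t_k+1}\to0$, it follows that $d_t\to0$. For $t\ge1$, applying $\log y\le y-1$ to $y=(\theta^t_x/\phi^+_x)^{1/2}$ gives
\[
d_t\ge2-2\sum_x\sqrt{\phi^+_x\theta^t_x}
=\sum_x\Bigl(\sqrt{\phi^+_x}-\sqrt{\theta^t_x}\Bigr)^2.
\]
Hence the whole sequence converges, and its limit must be the MLE $\vphi$.
\end{proof}

\emthm*
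\begin{proof}
By~\eqref{eq:ascent}, $L(\vtheta^t)$ is nondecreasing. By compactness the sequence has limit points, all in $\calc$. Let $\htheta$ be any of them. Monotonicity and continuity give $L(\vtheta^t)\to L(\htheta)$. For every $\vphi\in\calc$, the choice of $\vtheta^{t+1}$ and~\eqref{eq:ascent} give
\begin{align*}
Q(\vphi|\vtheta^t)-Q(\vtheta^t|\vtheta^t)
&\le Q(\vtheta^{t+1}|\vtheta^t)-Q(\vtheta^t|\vtheta^t)\\
&\le L(\vtheta^{t+1})-L(\vtheta^t)\longrightarrow0.
\end{align*}
Passing to a subsequence that converges to $\htheta$, we obtain
\begin{equation}\label{eq:selfmax}
Q(\vphi|\htheta)\le Q(\htheta|\htheta)\qquad\text{for all }\vphi\in\calc.
\end{equation}

Since $Q$ is finite, each $u_s$ is either positive on all of $\calc$ or identically zero. Discard those of the second kind. Let $\valpha$ be a curve with $\valpha(\tau')=\htheta$. Differentiating term by term, we see that $L(\valpha(\tau))$ and $Q(\valpha(\tau)|\htheta)$ have the same derivative at $\tau'$, namely
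\[
c=e^{-L(\htheta)}\sum_s(u_s\circ\valpha)'(\tau').
\]
If $c=0$, the condition defining $\Gamma$ holds for this curve. Otherwise, for $\tau\ne\tau'$ close enough to $\tau'$, the increments of both functions from $\tau'$ to $\tau$ have the sign of $c\,(\tau-\tau')$. By~\eqref{eq:selfmax} this sign is not positive, so $L\circ\valpha$ has a local maximum at $\tau'$. Therefore $\htheta\in\Gamma$.
\end{proof}

\end{document}
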